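# Minimum Width for Sobolev Approximation by Multilayer Perceptrons and by Residual Networks with Inner Width One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how narrow a deep network can be when it must approximate maps $(0,1)^n\to\mathbb R^m$ together with their derivatives, in the Sobolev norm $W^{r,p}$ with integer $r\ge1$ and $1\le p<\infty$. Put
$$c_*=\max\{1,\lceil (r-1)p\rceil\}\quad(p>1),\qquad c_*=r\quad(p=1).$$
For every smooth non-affine activation, width $\max\{m,\,n+c_*,\,2\lfloor rp\rfloor+2\}$ suffices, both for multilayer perceptrons (MLPs) and for residual networks (ResNets) with inner width one. For MLPs with a smooth monotone activation and $m\ge n\ge2\lfloor rp\rfloor+2$, the minimum width is exactly $\max\{m,n+c_*\}$. Vector fields in high dimension therefore need width $n+1$ in $H^1$ and $n+2$ in $H^2$, where the usual embedding argument gives $2n$. For ResNets with inner width one, the minimum block width in $W^{1,p}$ is exactly $\max\{n,m\}$ whenever this number is at least $2\lfloor p\rfloor+2$.

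## 1. Introduction

### 1.1. Motivation

Many training objectives contain derivatives of the network. Examples are Sobolev training (Czarnecki et al., 2017), the Deep Ritz method (E and Yu, 2018) and physics-informed networks (Raissi et al., 2019). The matching notion of universality is density in $W^{r,p}$, most often with $p=2$. Wide networks have this property (Hornik, 1991). The minimum width, however, has mainly been studied in $L^p$ and in uniform norms.

Zhou, Zhou and Yang (2026) analyze ResNets with one neuron per block through two observations. First, compositions of such blocks approximate embeddings, which makes a width bound a question of geometry. Second, a block can fold space, so ResNets escape some obstructions that bind monotone MLPs. We use both observations to answer three questions.

- Does control of derivatives force the width to double, as the graph embedding $x\mapsto(f(x),x)$ suggests for $m=n$?
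- If not, how many extra neurons do $r$ derivatives cost?
- Does folding lower this cost?

### 1.2. Related Work

**Minimum width.** Exact $L^p$ widths were found by Park et al. (2021), Cai (2023) and Kim et al. (2024). Lin and Jegelka (2018) and Zhou et al. (2026) treat ResNets with one neuron per block. These results give no control of derivatives.

Hwang (2023) reduced uniform approximation to approximation by embeddings. Chu and Weinkove (2026) derive uniform lower bounds from immersions of projective spaces, and our lower bound uses a target of that kind.

The closest work is Hwang (2025), which treats $W^{1,\infty}$. The embedding method gives width $\min\{n+m,\max\{2n+1,m\}\}$. We know of no smaller bound for $W^{r,p}$ with $r\ge1$ and finite $p$.

**Borrowed techniques.**

- Projection onto a randomly translated skeleton is due to Federer and Fleming (see Federer, 1969). Its Sobolev versions are due to Bethuel (1991) and Bousquet et al. (2015).
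- Sobolev approximation by immersions, through removal of singularities, is due to Gromov and Eliashberg (see Gromov, 1986).
- Lipschitz truncation follows Acerbi and Fusco (1984).
- Generating polynomial vector fields by brackets follows Cuchiero et al. (2020).
- Our bi-Lipschitz general position argument is related to Birbrair et al. (2021).

### 1.3. Contributions of this Paper

- Smooth embeddings are dense in $W^{r,p}((0,1)^n,\mathbb R^w)$ when $w\ge\max\{n+c_*,2\lfloor rp\rfloor+2\}$ (Theorem 1). Hence the excess of the minimum width over $\max\{n,m\}$ is bounded independently of the dimensions (Theorem 2).
- The term $n+c_*$ is necessary for monotone MLPs with $m\ge n\ge 2c_*$ (Theorem 3). The resulting exact formula (Theorem 4) includes the borderline exponents $(r-1)p\in\mathbb N$, and thus every $H^r$.
- In $W^{1,p}$, folding removes the excess in high dimension (Theorem 5).

| Reference | Norm | Network | Range | Minimum width |
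|---|---|---|---|---|
| Zhou et al. | $L^p$ | ResNet, inner width 1 | all $n,m$ | $\max\{n,m\}$ |
| Zhou et al. | uniform | ResNet, inner width 1 | all $n,m$ | $\le\min\{n+m,\max\{2n+1,m\}\}$ |
| Theorem 2 | $W^{r,p}$ | MLP or ResNet | all $n,m$ | $\le\max\{m,n+c_*,2\lfloor rp\rfloor+2\}$ |
| Theorem 4 | $W^{r,p}$ | monotone MLP | $m\ge n\ge2\lfloor rp\rfloor+2$ | $\max\{m,n+c_*\}$ |
| Theorem 5 | $W^{1,p}$ | ResNet, inner width 1 | $\max\{n,m\}\ge2\lfloor p\rfloor+2$ | $\max\{n,m\}$ |

### 1.4. Organization

Section 2 fixes notation. Section 3 passes from networks to embeddings, and from embeddings to Sobolev maps. Section 4 determines the widths, and Section 5 lists what remains open. The longer technical proofs are in Section 6.

## 2. Preliminaries

### 2.1. Notations and Definitions

Throughout, $Q=(0,1)^n$, $O=(-1,2)^n$ and $k=\lfloor rp\rfloor$, so that $k+1>rp$. Smooth means $C^\infty$. We write $N_h(\Gamma)$ for the $h$-neighborhood of a set $\Gamma$, $|\Gamma|$ for its volume, $\mathcal H^a$ for Hausdorff measure and $\mathcal H^a_\infty$ for Hausdorff content.

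A *double pair* of a map is a pair of distinct points with the same image. Its members are *double points*.

### 2.2. Preliminaries on Immersions

We use three standard facts.

**(F1) Isotopy extension** (Hirsch, 1976, Chapter 8). Let $e_t$, $0\le t\le1$, be a smooth family of immersions of a closed box into $\mathbb R^w$, each injective on a compact set $K$. Then $e_1=H\circ e_0$ on $K$, where $H$ is the time-one map of a smooth, compactly supported, time-dependent vector field. (By compactness, all $e_t$ embed one neighborhood of $K$.)

**(F2) Normal crossings** (Golubitsky and Guillemin, 1973, Chapters II–III). Let $c\ge1$. After an arbitrarily $C^r$-small perturbation, an immersion $\bar O\to\mathbb R^{n+c}$ crosses itself transversally. Its double pairs then form a compact subset of an $(n-c)$-manifold. We may also assume that the pairs involving a boundary point or a third preimage have measure zero in that manifold.

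**(F3) Tubes.** A bounded subset $\Gamma$ of a real algebraic set of codimension at least $c$ has $|N_h(\Gamma)|=O(h^c)$ (Wongkew, 1993). If $\Gamma\subset\mathbb R^n$ is a compact subset of finitely many compact smooth pieces of dimension $n-c$, then $\limsup_{h\to0} h^{-c}|N_h(\Gamma)|\le C_n\mathcal H^{n-c}(\Gamma)$ (Federer, 1969, 3.2.39).

### 2.3. Preliminaries on Networks

An *MLP of width $w$* alternates affine maps with a coordinatewise activation $\sigma$ and has at most $w$ neurons per hidden layer. A *ResNet of block width $w$ and inner width one* consists of an affine map into $\mathbb R^w$, finitely many blocks
$$y\mapsto y+u\,\sigma(a\cdot y+b)+v\qquad(u,v,a\in\mathbb R^w,\ b\in\mathbb R),$$
and an affine output map.

**Definition 1 (Network Families).** A *monotone family* consists of the MLPs with a fixed smooth, monotone, non-affine $\sigma$, such as tanh, sigmoid or softplus. A *folding family* is one of the following:

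- the ResNets with inner width one and a fixed smooth non-affine $\sigma$;
- for $r=1$, the ReLU ResNets with inner width one;
- the MLPs with a fixed smooth $\sigma$ that has a point where $\sigma'=0\ne\sigma''$, such as GELU, SiLU or sine.

**Definition 2 (Minimum Width).** For a given family, $w^{r,p}_{\min}(n,m)$ is the least width, or block width, at which the family is dense in $W^{r,p}(Q,\mathbb R^m)$.

Density in $L^p$ already requires
$$w^{r,p}_{\min}(n,m)\ge\max\{n,m\} \tag{1}$$
(Cai, 2023, Lemma 1; Zhou et al., 2026, Theorem 4).

## 3. Approximation Properties of Narrow Networks and Embeddings

### 3.1. The Ability of Approximating Embeddings and Folds

**Proposition 1 (Embeddings and Folds).** *Let $w\ge2$. In every family of Definition 1, networks of width $w$ approximate in $W^{r,\infty}$ every smooth embedding of a closed box into $\mathbb R^w$. In a folding family they also approximate $(y_1^2,y_2,\dots,y_w)$ on every box.*

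The proof is in Appendix 6.1.

### 3.2. The Ability of Compressing onto a Skeleton

Let $0\le l<d$. For $s\in\mathbb R^d$ put $t_i=s_i-\lfloor s_i\rfloor-\frac12$, and let $\rho(s)$ be the $(l+1)$-th smallest of $|t_1|,\dots,|t_d|$. Then $\{\rho=\frac12\}$ is the $l$-skeleton of the unit grid, and $\{\rho=0\}$ is a union of planes of codimension $l+1$. A *cell* is a closed cube of the grid.

We allow additional variables $\tau,y$, which are needed only in Appendix 6.4. A smooth, compactly supported cutoff $\chi(s,\tau,y)\in[0,1]$ is *adapted* if $\partial_{s_i}\chi=0$ whenever $|t_i|\le\frac14$.

Suppose finitely many cells are declared *active*. Take a one-dimensional partition of unity by integer translates of a bump that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac34,\frac34]$. Sum the product bumps centered on all cells that touch an active cell. This gives an adapted cutoff that equals $1$ on the active cells, is supported within bounded distance of them, and has uniformly bounded derivatives.

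**Proposition 2 (Compression).** *For adapted $\chi$ and $0\le\eta\le1$, there are smooth maps $R_\eta$ on $\{\rho+|y|>0\}$ with the following properties.*

*(a) $R_\eta$ changes only $s$ and maps each cell into itself. For $1\le j\le r$ and $|y|\le1$,*
$$|D^jR_\eta|\le C(\rho+|y|)^{-j},$$
*where $C$ depends only on the dimensions, $r$ and $\|\chi\|_{C^r}$. If $\eta=0$, the map is the identity on each cell where $\chi(\cdot,\tau,y)$ vanishes.*

*(b) $R_\eta$ is a $C^r_{\rm loc}$ limit of smooth diffeomorphisms of the whole space that satisfy (a). Also, $R_\eta\to R_0$ in $C^r_{\rm loc}$ as $\eta\to0$.*

*(c) On $\{y=0\}$, the function $\rho\circ R_\eta$ equals $\frac12$ on every cell where $\chi\equiv1$. If $\eta>0$, it has a positive lower bound.*

The proof is in Appendix 6.2.

Except in Appendix 6.4, we take $d=n$ and $l=k<n$, omit $\tau,y$, and scale the grid to a mesh $h$ with $1/h\in\mathbb N$. Let $S$ be its $k$-skeleton in $\bar Q$, and let $Y$ be the union of $S$ and the inactive cells of $\bar Q$. Then $R_0$ takes values in $Y$ on $\bar Q$, and
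$$|D^jR_\eta(x)|\le Ch^{1-j}\rho(x/h)^{-j},\qquad \int_{\rm cell}\rho(x/h)^{-rp}\,dx\le Ch^n. \tag{2}$$
By dominated convergence, the limits in (b) hold in $W^{r,p}(Q)$, also after composition on the left with a fixed smooth map.

### 3.3. The Ability of Embeddings to Approximate Sobolev Maps

In this subsection,
$$w=n+c,\qquad c\ge c_*,\qquad w\ge2k+2 .$$
Thus either $c>(r-1)p$, or else $c=(r-1)p$ and $p>1$. We call the second case *critical*. Let $\mathcal E$ be the closure in $W^{r,p}(Q,\mathbb R^w)$ of the smooth embeddings of $\bar Q$.

**Proposition 3 (Immersions).** *Smooth immersions of $\bar O$ are dense in $W^{r,p}(O,\mathbb R^w)$.*

The proof is in Appendix 6.3. If $w>2n$, Proposition 3 and (F2) already show that $\mathcal E$ is the whole space. In the next three propositions we assume $w\le2n$, so that $k<n$.

**Proposition 4 (Compressed Immersions).** *Let $f$ be an immersion of $\bar Q$ such that no double pair in $Y$ has a member in an inactive cell. Then $f\circ R_0\in\mathcal E$.*

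*Proof.* The immersions $f_t(x)=f(0)+(f(tx)-f(0))/t$ join an affine embedding $f_0$ to $f_1=f$. Adding a linear map $L$ to $f$ adds $L$ to every $f_t$. For fixed $t$ and $x\ne x'$ in $S$, the equation
$$f_t(x)-f_t(x')+L(x-x')=0$$
has codimension $w$ in $L$. There are only $2k+1<w$ parameters $(t,x,x')$. So for almost every $L$, all maps $f_t+L$ are injective on $S$.

The hypothesis is stable under $C^1$-small changes, by compactness and local injectivity. By (2), we may therefore assume that $f$ is injective on $Y$ and that all $f_t$ are injective on $S$. By compactness, all $f_t$ are injective on one neighborhood $U$ of $S$.

Fix $\eta>0$. By Proposition 2(c), the image of $R_\eta$ lies in a compact set $K\subset Y$ on which $\rho(x/h)>0$. The flow $\phi_t$ of $\dot x_i=-\sin(2\pi x_i/h)$ preserves $S$ and every cell, and $\phi_T(K)\subset U$ for large $T$.

Apply (F1) first to $f_t\circ\phi_T$ with $0\le t\le1$, and then to $f\circ\phi_t$ with $t$ decreasing from $T$ to $0$. All these immersions are injective on $K$, and $f_0\circ\phi_T$ embeds $\bar Q$. We obtain an embedding $F$ of $\bar Q$ with $F=f$ on $K$. Hence $f\circ R_\eta=F\circ R_\eta\in\mathcal E$ by Proposition 2(b). Let $\eta\to0$. ∎

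The price of compressing near a set $\Gamma$ is measured by
$$\operatorname{cost}(u,\Gamma)=\limsup_{h\to0}\sum_{j=1}^r h^{(j-r)p}\int_{O\cap N_h(\Gamma)}|D^ju|^p .$$
This is subadditive in $\Gamma$. If $\Gamma$ is as in the second part of (F3) and $u$ is smooth near $\Gamma$, then
$$\operatorname{cost}(u,\Gamma)\le\begin{cases}0,&c>(r-1)p,\\ C\max_\Gamma|Du|^p\,\mathcal H^{n-c}(\Gamma),&c=(r-1)p.\end{cases} \tag{3}$$

**Definition 3 (Controlled Double Points).** A bounded map $u\in W^{r,p}(O,\mathbb R^w)$ is *controlled by* a compact set $\Gamma\subset\bar O$ if there are a compact set $Z\subset\Gamma$ and immersions $f_i$ of $\bar O$ such that:

- $|N_h(Z)|=O(h^{k+1})$ and $u$ is smooth off $Z$;
- $f_i\to u$ in $C^r_{\rm loc}(\bar O\setminus Z)$;
- for each compact $K\subset\bar O\setminus Z$ and all large $i$, every double pair of $f_i$ in $K$ has both members in $\Gamma$.

**Proposition 5 (Cost Bound).** *If $u$ is controlled by $\Gamma$, then $\operatorname{dist}(u|_Q,\mathcal E)^p\le C\operatorname{cost}(u,\Gamma)$, with $C$ independent of $u$ and $\Gamma$.*

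*Proof.* Declare active the cells of $\bar Q$ within distance $h$ of $\Gamma$. For $|b|<h$ write $u_b=u(b+\cdot)$.

The set $Z-S$ is null, since its $\delta$-neighborhood has volume $O(\delta^{-k}\delta^{k+1})$. So for almost every $b$, the compact set $Y+b$ misses $Z$. Proposition 4 then applies to $f_i(b+\cdot)$ for large $i$. Passing to the limit with (2) gives $u_b\circ R_0\in\mathcal E$.

Outside $N_{Ch}(\Gamma)$ we have $R_0=\mathrm{id}$. For $1\le q\le r$, the chain rule gives
$$|D^q(u_b\circ R_0)(x)|\le C\rho(x/h)^{-r}\sum_{j=1}^r h^{j-r}|D^ju|(b+R_0(x)).$$
The average over $b$ of $|D^ju|^p(b+R_0(x))$ is at most $Ch^{-n}\int_{B(x,Ch)}|D^ju|^p$. Integrate cell by cell using (2), and treat $D^qu_b$ in the same way. This gives
$$\operatorname{avg}_b\sum_{q=1}^r\|D^q(u_b\circ R_0-u_b)\|_{L^p(Q)}^p\le C\sum_{j=1}^rh^{(j-r)p}\int_{O\cap N_{Ch}(\Gamma)}|D^ju|^p .$$
As $h\to0$, we have $u_b\to u$ in $W^{r,p}(Q)$. Also $u_b\circ R_0\to u$ in $L^p$, because $u$ is bounded and almost everywhere continuous. ∎

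In the critical case, the double points of a fixed immersion have finite but positive cost. The next result makes this cost small.

**Proposition 6 (Critical Exponent).** *In the critical case, every immersion as in (F2) is a $W^{r,p}(O)$ limit of maps $u_j$ controlled by sets $\Gamma_j$ with $\operatorname{cost}(u_j,\Gamma_j)\to0$.*

The proof is in Appendix 6.4.

**Theorem 1 (Density of Embeddings).** *If $w\ge\max\{n+c_*,2\lfloor rp\rfloor+2\}$, then smooth embeddings of $\bar Q$ are dense in $W^{r,p}(Q,\mathbb R^w)$.*

*Proof.* By Sobolev extension and Proposition 3, it suffices to approximate an immersion $f$ as in (F2). We may assume $w\le2n$. The map $f$ is controlled by its set of double points, with $Z=\emptyset$. If $c>(r-1)p$, apply (3) and Proposition 5. In the critical case, apply Propositions 5 and 6. ∎

## 4. Minimum Width for Sobolev Approximation

### 4.1. Minimum Width of Monotone MLPs

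**Theorem 2 (Upper Bound).** *For every family of Definition 1 and all $n,m$,*
$$w^{r,p}_{\min}(n,m)\le\max\{m,\ n+c_*,\ 2\lfloor rp\rfloor+2\}.$$

*Proof.* Pad the target with zero coordinates, apply Theorem 1 and Proposition 1, and discard the added outputs. ∎

**Theorem 3 (Lower Bound).** *For a monotone family and $m\ge n\ge2c_*$, we have $w^{r,p}_{\min}(n,m)\ge n+c_*$.*

*Proof.* By discarding outputs, we may take $m=n$. We exclude width $n+c$, where $c=c_*-1$.

If $r=1$, then $c=0$. The Jacobian determinant of a width-$n$ MLP is a product of constants and values of $\sigma'$, so it never changes sign. Convergence in $W^{1,p}$ gives almost everywhere convergence of Jacobians along a subsequence. Hence $((x_1-\frac12)^2,x_2,\dots,x_n)$ is not a limit.

Now let $r\ge2$. Then $c\ge1$ and $n\ge2c+2$. Moreover, either $c<(r-1)p$, or else $p=1$ and $c=r-1$.

*Step 1: the target.* Identify $y\in\mathbb R^{c+1}$ with a polynomial of degree at most $c$, and consider $y\mapsto y^2\in\mathbb R^{2c+1}\subset\mathbb R^n$. Its differential $v\mapsto2yv$ is injective for $y\ne0$. Over the unit sphere, the orthogonal complement of its image is a stably trivial bundle of rank $n-c-1>c$, hence trivial. Choose a smooth frame $\nu_i$ of this bundle and put
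$$f(y,t)=y^2+\sum_i t_i\nu_i(y/|y|)$$
near $S^c\times\{0\}$. After a cutoff and a rescaling, $f$ is smooth on $\bar Q$. It is even on a round $c$-sphere $\Sigma\subset Q$, and $Df$ is invertible along $\Sigma$.

*Step 2: a small exceptional set.* Let $M$ be the Hardy–Littlewood maximal operator. For $u\in C_c^\infty(Q)$ and a fixed ball $B\supset\bar O$, we claim that
$$E=\{x\in B:M|Du|(x)>\varepsilon\}\quad\text{satisfies}\quad\mathcal H^{n-c}_\infty(E)\le C\varepsilon^{-p}\|D^ru\|_p^p. \tag{4}$$
For $p=1$ and $c=r-1$, this follows from Adams' inequality
$$\int_0^\infty\mathcal H^{n-c}_\infty(\{Mg\ge t\})\,dt\le C\|D^cg\|_1\qquad(1\le c<n)$$
(Adams, 1988; see also Bourgain et al., 2015).

Let $c<(r-1)p$, and let $I_{r-1}$ be the Riesz potential. We have $|Du|\le CI_{r-1}|D^ru|$. The Riesz kernel dominates a multiple of its own maximal function, so $M|Du|\le CI_{r-1}|D^ru|$. Suppose that $\int_{B(x,t)}|D^ru|^p\le\delta^pt^{n-c}$ for all $t$. Hölder's inequality on dyadic annuli then gives
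$$M|Du|(x)\le C\delta\sum_{i\ge0}2^{-i(r-1-c/p)}\le C'\delta .$$
Take $\delta=\varepsilon/C'$. Every point of $E$ is the center of a ball violating the supposition, and Vitali's covering lemma proves (4).

*Step 3: contradiction.* Suppose that MLPs $\Phi$ of width $n+c$ approximate $f$ arbitrarily well. Pad the hidden layers to width $n+c$, perturb the weights to full rank, and add a small linear term to $\sigma$ to make it strictly monotone. This changes $\Phi$ arbitrarily little in $C^r$. The last hidden layer is now an injective function of the input. Completing the output matrix to an invertible one gives a continuous $g:\bar Q\to\mathbb R^c$ such that $(\Phi,g)$ is injective.

Let $u$ be $\Phi-f$ times a fixed cutoff equal to $1$ near $\Sigma$. Since
$$|u(x)-u(x')|\le C|x-x'|\big(M|Du|(x)+M|Du|(x')\big),$$
the restriction of $u$ to $B\setminus E$ has a $C\varepsilon$-Lipschitz extension $\hat u$. When $E$ is small, $\hat u$ vanishes somewhere in $B\setminus Q$, so $|\hat u|\le C\varepsilon$ on $Q$.

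Fix $\varepsilon$ small. By the contraction principle, for every $\omega\in\Sigma$ and every $b$ in a fixed small ball, the equation
$$(f+\hat u)(x)=f(\omega)+b$$
has a unique solution $x_b(\omega)$ near $\omega$. This solution is continuous in $\omega$.

A ball of radius $t\le1$ can contain one of the points $x_b(\omega)$ only for a set of $b$ of volume at most $Ct^{n-c}$. By (4), if $\Phi$ is close enough to $f$, there is a $b$ for which all $x_b(\omega)$ avoid $E$. Then $\Phi(x_b(\omega))=f(\omega)+b$ takes equal values at antipodal points. By the Borsuk–Ulam theorem, so does $g\circ x_b$ at one antipodal pair. The two points $x_b(\omega)$ of this pair are distinct, which contradicts injectivity. ∎

**Theorem 4 (Minimum Width of Monotone MLPs).** *For a monotone family and $m\ge n\ge2\lfloor rp\rfloor+2$,*
$$w^{r,p}_{\min}(n,m)=\max\{m,\ n+c_*\}.$$

*Proof.* Since $c_*\le\lfloor rp\rfloor$, this follows from (1) and Theorems 2 and 3. ∎

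### 4.2. Minimum Block Width of ResNets

**Theorem 5 (Minimum Width of Folding Families).** *For a folding family and $\max\{n,m\}\ge2\lfloor p\rfloor+2$,*
$$w^{1,p}_{\min}(n,m)=\max\{n,m\}.$$

*Proof.* The lower bound is (1). For $m>n$, the upper bound is Theorem 2. By padding outputs, it remains to treat $m=n\ge2k+2$.

Let $\mathcal F$ be the closure of the width-$n$ networks in $W^{1,p}(Q,\mathbb R^n)$. For a map $e$ and a pair of points, write $\Delta e=e(x)-e(x')$.

*Step 1: admissible maps.* Call a Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ *admissible* if $F\circ\mathcal F\subset\mathcal F$. Compositions of admissible maps are admissible. Composition with a smooth Lipschitz map is continuous on $W^{1,p}$. So by Proposition 1, affine maps and smooth Lipschitz diffeomorphisms are admissible.

The map $(\sqrt{y_1^2+\delta},y_2,\dots,y_n)$ is also admissible, since on a box it is the fold of Proposition 1 followed by an embedding. Letting $\delta\to0$ shows that $(|y_1|,y_2,\dots,y_n)$ is admissible.

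If $\operatorname{Lip}v<1$, then $\mathrm{id}+v$ is admissible. Indeed, let $v_i$ be mollifications of $v$ and let $u\in\mathcal F$. The maps $v_i\circ u$ converge uniformly to $v\circ u$, with gradients dominated by $|Du|$. Hence they converge weakly in $W^{1,p}$, also for $p=1$. By Mazur's lemma, $\bar v_i\circ u$ converges strongly for suitable convex combinations $\bar v_i$, and each $\mathrm{id}+\bar v_i$ is a diffeomorphism.

This gives the following principle.

**(P)** Let $e_t$, $0\le t\le1$, be maps from a set into $\mathbb R^n$ with $|\Delta e_{t'}-\Delta e_t|\le C|t'-t|\,|\Delta e_t|$ for all pairs. Then $e_1=F\circ e_0$ for an admissible $F$.

To see this, use steps with $C|t'-t|\le\frac12$. At each step, extend the $\frac12$-Lipschitz map $e_t(x)\mapsto e_{t'}(x)-e_t(x)$ by Kirszbraun's theorem.

*Step 2: reduction to balls and a skeleton.* It suffices to approximate a continuous map $f$ that is affine on each simplex of a triangulation of $\bar Q$. After adding a small generic linear map, all its pieces are invertible, and $f$ is injective on the $k$-skeleton of every grid with $1/h\in\mathbb N$.

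The image $W$ of the $(n-1)$-skeleton of the triangulation is closed and null. By Vitali's theorem, there are finitely many disjoint closed balls $B_i\subset f(\bar Q)\setminus W$, with centers $z_i$, such that
$$\Gamma=\bar Q\setminus f^{-1}\Big(\bigcup_i\operatorname{int}B_i\Big)$$
has arbitrarily small volume. Declare active the cells that meet $\Gamma$. By (2),
$$\limsup_{h\to0}\|f\circ R_0-f\|^p_{W^{1,p}}\le C(f)\,|\Gamma| .$$
Since $R_0\in\mathcal F$, it suffices to find, for each fixed $h$, an admissible map that equals $f$ on $X=S\cup f^{-1}(\bigcup_iB_i)$.

*Step 3: shrinking the balls.* Choose slightly larger concentric balls $B_i^+$ that are still disjoint and miss $W$. Their preimages are disjoint unions of ellipsoids, with centers $x_a$, on each of which $f$ is affine.

Let $\Theta_0$ be the identity outside these balls. In $B_i^+$, let it collapse $B_i$ to $z_i$ and stretch the remaining annulus linearly in the radius. If $\vartheta(t)$ is its radial profile, let $\Theta_\delta$ have profile $\max\{\vartheta(t),\delta t\}$. Transfer these maps to the ellipsoids, obtaining maps $\Theta'_\delta$ with
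$$f\circ\Theta'_\delta=\Theta_\delta\circ f .$$
For $0<\delta<1$, both $\Theta'_\delta$ and $\Theta_\delta^{-1}$ are admissible. This follows from (P), applied to the segments joining $\Theta'_\delta$ and $\Theta_\delta$ to the identity.

The set $E=\Theta_0'(X)$ is compact and semialgebraic, of dimension at most $k$. Moreover, $\Theta'_\delta(X)$ lies in the union of $E$ and an $O(\delta)$-neighborhood of the points $x_a$. So it suffices to find an admissible $F$ that equals $f$ on $E$ and near every $x_a$. For small $\delta$, we then have $\Theta_\delta^{-1}\circ F\circ\Theta'_\delta=f$ on $X$.

*Step 4: stacking by folds.* Let $P$ apply an iterated tent map to the first coordinate and fix the other coordinates. It is admissible. With enough iterations, we can choose distinct points $y_a$ such that $P(y_a)=f(x_a)$, and such that $P$ is affine near $y_a$ with the same orientation as $f$ near $x_a$.

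The local lifts $L_a$ of $f$ through $P$ are orientation-preserving affine maps with distinct values $L_a(x_a)=y_a$. The space of such tuples $(L_a)$ is connected and contains the tuple of identities. Nearby tuples are related, near the marked points, by a semialgebraic map $\mathrm{id}+v$ with $\operatorname{Lip}v<1$, built with piecewise linear cutoffs. Hence there is an admissible semialgebraic bi-Lipschitz map $H$ such that $G=P\circ H$ equals $f$ on an open neighborhood $U$ of the points $x_a$.

*Step 5: moving the skeleton.* For an $n\times n$ matrix $A$, put $G_A=G+A(f-G)$. Let $\Lambda$ be the closure of the set of normalized nonzero vectors $(\Delta G,\Delta(f-G))$, over pairs in $E$. It is compact and semialgebraic, of dimension at most $2k$. Call $A$ *good* if $\alpha+A\beta\ne0$ for all $(\alpha,\beta)\in\Lambda$.

The bad matrices form a closed semialgebraic set of codimension at least $n-2k\ge2$. So the good matrices form a connected open set.

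Among matrices with zero first row, the bad ones have codimension at least $n-1-2k\ge1$. Choose a small good matrix $A_0$ with zero first row. Since $P$ changes only the first coordinate,
$$G_{A_0}=P\circ\big(H+A_0(f-G)\big).$$
As $H$ is bi-Lipschitz and $A_0$ is small, (P) shows that this is the restriction of an admissible map.

The identity matrix is good, because $|\Delta G|\le C|\Delta f|$ on $E$. To check this, suppose that $|\Delta f|/|\Delta G|\to0$ along pairs converging to $(x,x')$. Then $f(x)=f(x')$.

- If this value is some $z_i$, the pairs eventually lie in $U$, where the ratio is $1$.
- Otherwise, near both points, $f|_E=\Theta_0\circ f|_S\circ(\Theta'_0)^{-1}$. This map is injective and locally bi-Lipschitz, since $f|_S$ is a piecewise affine embedding. So $x=x'$, and the ratio is bounded below.

Join $A_0$ to the identity by a polygonal path of good matrices. Along it, $|\Delta f|+|\Delta G|\le C|\Delta G_A|$ on $E$. Since $f^{-1}(z_i)$ consists of points $x_a$, the set $G_A(E\setminus U)$ stays a positive distance from all $z_i$. Therefore
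$$|\Delta(f-G)|\le C|\Delta G_A|\quad\text{on }E\cup U',$$
where $U'\subset U$ is a small neighborhood of the points $x_a$. Now (P) carries $G_{A_0}$ to $G_I=f$ on $E\cup U'$. ∎

### 4.3. Difference between ResNets and MLPs for Sobolev Approximation

Take $m=n\ge2\lfloor p\rfloor+2$ and the activation tanh. In $W^{1,p}$, an MLP needs width $n+1$, while a ResNet with one neuron per block needs block width $n$. The MLP cannot change the sign of its Jacobian. A residual fold can, and Theorem 5 shows that no other obstruction remains. GELU and SiLU give an MLP the same advantage.

## 5. Discussion

For vector fields in high dimension, the excess width of a monotone MLP depends only on $r$ and $p$. It is $1$ in $H^1$ and $2r-2$ in $H^r$ for $r\ge2$.

Three cases are not settled here: dimensions below $2\lfloor rp\rfloor+2$, monotone MLPs with $m<n$, and folding families with $r\ge2$ and $m<n+c_*$. In the last two cases, for $n\ge2\lfloor rp\rfloor+2$, we show only that the minimum width lies between $\max\{n,m\}$ and $n+c_*$. Our proofs give no bounds on depth.

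## 6. Appendices

### 6.1. Proof of Proposition 1

Let $\mathcal G$ consist of the smooth maps of $\mathbb R^w$ that are $W^{r,\infty}$ limits of width-$w$ networks on every ball. It contains the affine maps and is closed under composition and $C^r_{\rm loc}$ limits. For ResNets, this uses the fact that an invertible affine map conjugates a one-neuron block to a one-neuron block.

For smooth $\sigma$, choose $b$ with $\sigma'(b)\sigma''(b)\ne0$. Then
$$\varphi_\delta(t)=\frac{\sigma(b+\delta t)-\sigma(b)}{\delta\sigma'(b)}=t+\kappa\delta t^2+O(\delta^2),\qquad\kappa\ne0,$$
in $C^r_{\rm loc}$. In particular, an MLP can pass any coordinate unchanged in the limit. The fold is obtained as follows.

- For a smooth ResNet, rescale the block $y_1\mapsto y_1-\varphi_\delta(y_1)$.
- For a folding MLP, rescale $\sigma$ at its critical point.
- For a ReLU ResNet, apply $|y_1|=y_1+2\operatorname{ReLU}(-y_1)$ and then an increasing piecewise linear interpolant of the square, using one block per breakpoint.

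Let $\mathcal V$ consist of the smooth vector fields $V$ such that, on every ball, both maps $\mathrm{id}\pm tV$ are at $C^r$ distance $o(t)$ from $\mathcal G$. Composition shows that $\mathcal V$ is a vector space. It is closed under $C^r_{\rm loc}$ limits and linear changes of coordinates. Euler's scheme, applied to $r$-jets, approximates the local flows of its members by elements of $\mathcal G$. Commutators of these flows show that $\mathcal V$ is a Lie algebra.

It contains the affine fields. It contains $y_1^2\partial_1$, by $\varphi_\delta$ for MLPs and by the fold for ResNets. The identities
$$[y_2^2\partial_2,y_2^j\partial_1]=jy_2^{j+1}\partial_1,\qquad[y_2^j\partial_1,y_1^2\partial_1]=2y_1y_2^j\partial_1,$$
$$[y_1\partial_2,y_2^j\partial_1]=jy_1y_2^{j-1}\partial_1-y_2^j\partial_2$$
give every field $(a\cdot y)^ju$. These span the polynomial fields, so $\mathcal V$ contains all smooth fields. By Euler's scheme, $\mathcal G$ contains every map $H$ arising in (F1).

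Finally, translate the box to contain $0$. An embedding $e$ is joined to an affine one by the embeddings $e(0)+(e(tx)-e(0))/t$, and (F1) applies. ∎

### 6.2. Proof of Proposition 2

Choose a smooth odd function $\gamma$ with $0\le\gamma'\le\frac12$ and $\gamma'(0)>0$ that equals a constant $b\in(0,\frac18]$ on $[\frac14,\infty)$. For $0\le\delta\le1$ and subsets $I\subset\{1,\dots,d\}$ of size $l+1$, put
$$d_I=\Big(\delta^2+|y|^2+\sum_{i\in I}\sin^2\pi t_i\Big)^{1/2},\qquad\lambda=1+A(\chi+\eta)\sum_Id_I^{-1},$$
where $A=\sqrt{1+\pi^2(l+1)}$. Define $\Psi_\delta$ by
$$s_i\mapsto s_i+\gamma(\lambda t_i)-\gamma(t_i).$$
A coordinate with $|t_i|\ge\frac14$ is fixed. Otherwise $t_i$ keeps its sign, and its new absolute value lies between $\gamma(\lambda|t_i|)$ and $\frac14$. So cells are preserved.

*Invertibility.* The Jacobian in $s$ is a diagonal matrix with entries $m_i=1-\gamma'(t_i)+\lambda\gamma'(\lambda t_i)$, plus a matrix of rank one. Its determinant is
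$$\prod_im_i\cdot\Big(1+\sum_i\frac{\gamma'(\lambda t_i)}{m_i}\,t_i\,\partial_i\lambda\Big).$$
Only indices with $|t_i|\le\frac14$ contribute, and for these $\partial_i\chi=0$. Since $\pi t\cot\pi t\le1$, the sum of $|t_i\partial_i\lambda|$ over these indices is at most $\lambda-1$. Also $0\le\gamma'(\lambda t_i)/m_i\le1/\lambda$. So the determinant is positive. For $\delta>0$, the map $\Psi_\delta$ is a proper local diffeomorphism of Euclidean space, hence a diffeomorphism.

*Derivatives.* Put $\varrho=\rho+|y|$. We have $d_I\ge\varrho/C$ and $|D^jd_I^{-1}|\le Cd_I^{-1}\varrho^{-j}$. Derivatives of $\gamma(\lambda t_i)$ vanish unless $|\lambda t_i|\le\frac14$, and there Leibniz's rule gives $|D^j(\lambda t_i)|\le C\varrho^{-j}$. Hence $|D^j\Psi_\delta|\le C\varrho^{-j}$, uniformly in $\delta$ and $\eta$.

*Expansion.* If $y=0$ and $\delta=0$, the $l+1$ smallest $|t_i|$ give a set $I$ with $d_I\le A\rho$. So $\lambda\rho\ge\chi+\eta$. After $\Psi_0$, all but at most $l$ coordinates therefore satisfy $|t_i|\ge\gamma(\chi+\eta)$.

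*Collapse.* Choose a smooth odd function $\beta$ supported in $(-\frac12,\frac12)$, with $\beta'\le1$ and $\beta(v)=v$ for $|v|\le\frac12-b$. Let $\bar s_i$ be the integer nearest to $s_i$, and let $\bar\chi_i$ be $\chi$ evaluated with $s_i$ replaced by $\bar s_i$. Let $\Xi_\theta$ apply successively, for $i=1,\dots,d$, the maps
$$s_i\mapsto s_i-\theta\,\bar\chi_i\,\beta(s_i-\bar s_i).$$
For $0\le\theta\le1$, these maps are smooth, preserve cells and have uniformly bounded derivatives. They are diffeomorphisms for $\theta<1$. They move each coordinate toward its nearest integer, so they do not decrease $\rho$. On a cell where $\chi\equiv1$, the map $\Xi_1$ sends every coordinate with $|t_i|\ge b$ to an integer.

Set $R_\eta=\Xi_1\circ\Psi_0$, and approximate it by the diffeomorphisms $\Xi_{1-\delta}\circ\Psi_\delta$. ∎

### 6.3. Proof of Proposition 3

**Lemma 1 (Cheap Cutoffs).** *Let $\Sigma$ be a compact subset of a Euclidean space with $|N_h(\Sigma)|=O(h^c)$. Suppose that $c>(r-1)p$, or that $c=(r-1)p$ and $p>1$. Let $u$ be smooth near $\Sigma$ and vanish on $\Sigma$. Then there are cutoffs $0\le\ell\le1$, equal to $1$ near $\Sigma$ and supported arbitrarily close to $\Sigma$, with $\|\ell u\|_{W^{r,p}}$ arbitrarily small.*

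*Proof.* A mollified indicator $\ell_h$ of $N_{2h}(\Sigma)$ satisfies $|D^j(\ell_hu)|\le Ch^{1-j}$. Hence $\|\ell_hu\|^p_{W^{r,p}}\le Ch^{c-(r-1)p}$. In the critical case this family is bounded and tends to $0$ in $L^p$, so it tends weakly to $0$ by reflexivity. Take convex combinations, by Mazur's lemma. ∎

We start from any immersion and replace its coordinates one at a time. It suffices to show the following: if $e=(v,g)$ is an immersion with $g$ scalar, and $g^*$ is smooth, then $(v,g^*)$ is a limit of immersions.

By $C^r$-small changes, we may assume that $e$ is polynomial. Add small multiples of $x_1^q,\dots,x_n^q$ to the first $n$ components of $v$, with $q>\deg v$. This makes all fibers of $v$ finite. Rank-deficient $(w-1)\times n$ matrices have codimension $c$. So after a further small generic linear perturbation, the zero set of $\psi=\det(Dv^\top Dv)$ has codimension at least $c$.

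Consider the analytic vector field $\xi=(De^\top De)^{-1}\nabla g$. At a zero of $\psi$, the kernel of $Dv$ is a line. For a nonzero vector $a$ in this line, $De^\top De\,a=(\nabla g\cdot a)\nabla g\ne0$, so $\xi$ spans the line. Hence $(v,\hat g)$ is an immersion if $\xi\hat g>0$ on $\{\psi=0\}$.

Put
$$\Sigma_j=\{x\in\bar O:\psi=\xi\psi=\dots=\xi^j\psi=0\}.$$
If a point lay in every $\Sigma_j$, analyticity would keep its $\xi$-trajectory in $\{\psi=0\}$. Then $v$ would be constant on a curve, which is impossible. By compactness, some $\Sigma_j$ is empty.

Start with $\hat g=g^*$ and descend in $j$. Suppose that $\xi\hat g>0$ on $\Sigma_{j+1}$. The function $u=\xi^j\psi\cdot\xi^{j+1}\psi$ vanishes on $\Sigma_j$, and there $\xi u=(\xi^{j+1}\psi)^2$. So $\xi(\hat g+Ku)>0$ on $\Sigma_j$ for large $K$. By (F3) and Lemma 1, the replacement $\hat g+K\ell u$ has the same property and is arbitrarily close to $\hat g$. The step $j=0$ finishes the proof. ∎

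### 6.4. Proof of Proposition 6

Here $c=(r-1)p$ and $p>1$. Put $q=n-c$ and $l=k-c=\lfloor p\rfloor$. The assumption $w\ge2k+2$ gives $q\ge2l+2$.

We first change how the two sheets of $f$ meet, so that each part of their intersection is small on at least one sheet. We then compress only that sheet.

*Step 1: charts.* Near an interior double value with exactly two preimages, there are charts in which the two sheets are
$$A(t,z)=(t,z,0),\qquad B(t,z')=(t,0,z'),\qquad t\in\mathbb R^q,\ z,z'\in\mathbb R^c .$$
Choose finitely many disjoint closed cubes $T$ of double values in such charts. By (F2) and (3), we can make the cost of the closure of the remaining double points arbitrarily small.

All changes below are supported near the interiors of these cubes and are uniformly small. Composition with a smooth chart is continuous on $W^{r,p}\cap L^\infty$, by the Gagliardo–Nirenberg inequalities. So it suffices to make the error and the cost arbitrarily small in one chart, with $T=[0,1]^q$. Write $t=(t_1,s)$.

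*Step 2: changing the intersection.* Fix a cutoff $\omega$ on $\mathbb R^c$ with $\omega(0)=1$. Choose the following objects in order.

1. A small $\varepsilon>0$, and a smooth $1$-periodic function $\psi$ with $\psi(\tau)=\tau$ for $|\tau|\le(1-\varepsilon)/2$.
2. A large number $K$.
3. A box $T_0=I\times T_1\subset\operatorname{int}T$ with $K^p|T\setminus T_0|$ small.
4. Cutoffs $\zeta_1,\zeta$ supported in $\operatorname{int}T$, with $\zeta_1=1$ near $T_0$ and $\zeta=1$ near $\operatorname{supp}\zeta_1$.
5. A cutoff $\ell$ on $\mathbb R^c$, equal to $1$ near $0$, for which $K\zeta(t)\ell(z)z_1$ is small in $W^{r,p}\cap L^\infty$ and has uniformly small $t_1$-derivative. It exists by Lemma 1.
6. A small $\nu>0$.

Put $v(t)=\nu\zeta_1(t)\psi(t_1/\nu)$, let $e_1$ denote the first unit vector in each block of coordinates, and define
$$\tilde A(t,z)=\big(t+K\zeta(t)\ell(z)z_1e_1,\ z,\ 0\big),$$
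$$\tilde B(t,z')=\big(t,\ K^{-1}v(t)\,\omega(z'/\nu)e_1,\ z'\big).$$
The first map is a reparametrization of $A$, and the second is a graph. Together they define an immersion $\tilde f$. The difference $\tilde A-A$ is small by choice 5. For small $\nu$,
$$\|\tilde B-B\|^p_{W^{r,p}}\le C_\psi K^{-p}\nu^{c-(r-1)p}=C_\psi K^{-p}.$$

For small $\nu$, the double pairs of $\tilde f$ over $T$ are exactly
$$a(t)=\big(t-v(t)e_1,\ K^{-1}v(t)e_1\big),\qquad b(t)=(t,0).$$
The maps $a,b$ are embeddings with Lipschitz constants at most $C_\psi$, and $|D\tilde f|\le C_\psi K$ on their images. By (3), the double points over $T\setminus T_0$ have cost at most $C_\psi K^p|T\setminus T_0|$, which is small.

Divide $I$ into the intervals on which $|t_1-j\nu|\le(1-\varepsilon)\nu/2$ for an integer $j$, and the gaps between them.

- For an interval $J$ of the first kind, select $\Pi=a(J\times T_1)$. Here $v=t_1-j\nu$, so $\Pi$ is a flat box in the coordinates $(z_1,s)$. Its $q$-volume is at most $|J|/K$.
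- For a gap $J$, select $\Pi=b(J\times T_1)$, a flat box in the coordinates $(t_1,s)$.

The selected boxes are disjoint and have total $q$-volume at most $1/K+2\varepsilon$. Let $\Pi'$ be the set of partners of $\Pi$ on the other sheet. Partners have the same coordinate $s$.

*Step 3: compressing one sheet.* Near $\Pi$, write the coordinates as $(s,\tau,y)$, with $\tau\in\mathbb R$, $y\in\mathbb R^c$ and $\Pi\subset\{y=0\}$. Choose a small $\kappa>0$ and then a mesh $\mu\ll\kappa$.

Apply Proposition 2 with $d=q-1$, the present $l$, and $\eta=0$, scaling all variables by $\mu$. Take $\chi=1$ on every cell that meets a point of $\Pi$ at distance at least $\kappa$ from $\partial\Pi$. Let its support lie in $\{|y|\le\mu\}$, over points of $\Pi$ at distance at least $\kappa/2$ from $\partial\Pi$.

Do this for all selected boxes. Call the resulting map $P$, and let $P_i$ be its approximating diffeomorphisms. For small $\mu$, these maps preserve each $\Pi$ and are the identity near all other double points.

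Put $u=\tilde f\circ P$ and $f_i=\tilde f\circ P_i$. In the chart, $u-\tilde f$ is just the displacement of $s$. Since $c+l+1=k+1>rp$, the function $(\rho+|y|)^{-rp}$ is locally integrable. Hence
$$\|u-\tilde f\|^p_{W^{r,p}}\le C\mu^{c-(r-1)p}\sum_\Pi\mathcal H^q(\Pi)\le C(1/K+\varepsilon).$$

*Step 4: control.* Let $Z$ be the union of the sets
$$\{x\in\Pi:\rho(s/\mu)=0\},\qquad\{x'\in\Pi':\rho(s/\mu)=\tfrac12\}.$$
The first has codimension $k+1$. The second has dimension $l+1\le n-k-1$. So $|N_h(Z)|=O(h^{k+1})$.

Let $\Gamma$ consist of $Z$ and the members of all double pairs of $\tilde f$, except the pairs with a member in some $\Pi$ at distance greater than $2\kappa$ from $\partial\Pi$.

Consider a double pair of $f_i$ that is not contained in $\Gamma$. It has a member $x_i\in\Pi$ at distance at least $\kappa$ from $\partial\Pi$. Its other member $x_i'\in\Pi'$ has the same coordinate $s$ as $P_i(x_i)$. If such points $x_i$ stay away from $Z$ as $i\to\infty$, then Proposition 2(b) and (c) force $x_i'$ to approach $Z$. Hence $u$ is controlled by $\Gamma$.

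*Step 5: the remaining cost.* Near $Z$ we have $|D^ju|\le C_u\operatorname{dist}(\cdot,Z)^{-j}$. Summing over dyadic neighborhoods gives
$$h^{(j-r)p}\int_{N_h(Z)}|D^ju|^p\le C_uh^{k+1-rp}\to0 .$$

Only the $2\kappa$-collars of the boxes $\Pi$ and their partners remain. Near the partners $u=\tilde f$, so their cost is $O(\kappa)$ by (3). In the $h$-neighborhood of a collar, outside $N_h(Z)$, Proposition 2(a) gives
$$h^{j-1}|D^ju|\le C_{\tilde f}\,\rho(s/\mu)^{-1}.$$
Since $l+1>p$, the function $\rho^{-p}$ has finite average over a cell. So the collars also have cost $O(\kappa)$.

The implied constants depend on $\tilde f$ and the boxes, but not on $\kappa$ or $\mu$. Thus $\|u-f\|_{W^{r,p}}$ and $\operatorname{cost}(u,\Gamma)$ can both be made arbitrarily small. ∎
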